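\documentclass{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\idim}{intdim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\deff}{d_{\mathrm{eff}}}
\newcommand{\dint}{d_{\mathrm{int}}}

\title{Bernstein--Schur Random Features:\\
An Elementary Proof of the Matrix Guarantees by Resampling One Draw}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{Bernstein--Schur kernel} multiplies a kernel with finitely many features by a scale mixture of Gaussians. \citet{bouhsine2026} proved that its random features approximate the Gram matrix in operator norm and preserve kernel ridge regression, under plain and under leverage sampling, with an intrinsic dimension inside the logarithm. That proof applies the intrinsic matrix Bernstein inequality three times and so rests on Lieb's concavity theorem. We prove the whole theorem, with no added hypothesis and with constants at least as good, from the spectral theorem and one-variable calculus. No matrix concentration inequality is imported. Resampling one draw bounds the derivative of a hyperbolic-cosine potential by a conditional variance. Since each draw is bounded and positive semidefinite, that variance is controlled by the error matrix itself, and a scalar differential inequality results. The operator-norm, ridge and leverage bounds are three substitutions into its solution.
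\end{abstract}

\section{Introduction}
\label{sec:intro}

Random features \citep{rahimi2007} make kernel methods affordable by replacing the $N\times N$ Gram matrix $K$ with an average $K_D$ of $D$ independent low-rank matrices. Scalar probability controls each entry of $K_D-K$. A learning algorithm such as kernel ridge regression (KRR) depends on the spectrum of the error, however, and the draws do not commute. This is where the analysis usually calls on deep matrix theory.

The kernels considered here are the Bernstein--Schur kernels of \citet{bouhsine2026},
\begin{equation}\label{eq:kernel}
k(x,w)=u(x)^\top u(w)\,f(\|x-w\|^2),\qquad f(q)=\int_{[0,\infty)}e^{-tq}\,d\nu(t),
\end{equation}
where the \emph{modulation} $u$ is a finite feature map and $\nu\ge0$ has mass $m_f=f(0)\in(0,\infty)$. The leading example is the biased Yat kernel $(x^\top w+b)^2/(\|x-w\|^2+\varepsilon)$. The main result of that paper, its class-level Theorem~4.13, collects an operator-norm bound in expectation and in probability, a ridge-relative bound, a leverage-sampled bound, and their consequences for KRR. Whitening and leverage sampling follow the pattern of \citet{avron2017}, generalized by \citet{lee2020}. Each probabilistic bound comes from the intrinsic matrix Bernstein inequality (\citealp{minsker2017}; \citealp[Thm.~7.3.1]{tropp2015}), whose proof uses the concavity theorem of \citet{lieb1973}.

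Lighter tools exist, but the available statements stop short of this theorem. \citet{mackey2014} extended the exchangeable-pair method of \citet{chatterjee2007} to matrices. Their Theorem~4.1 turns an affine bound on a conditional variance into a Bernstein-type tail, with the ambient dimension $N$ as prefactor. \citet{martinez2026} streamlined the intrinsic-dimension theory with a shifted trace of $\cosh-1$. They obtain a Hoeffding inequality by exchangeable pairs, but use Lieb's theorem for their Bernstein and Bennett inequalities. A Hoeffding inequality needs a deterministic bound on the squared draws, and would here give a draw count quadratic in the effective dimension where the theorem is linear. \citet{ercan2026} treats affine variance bounds and intrinsic dimension through matrix entropy inequalities, which he derives from Lieb's three-matrix inequality.

Our proof takes the resampling step and the differential-inequality scheme from \citet{mackey2014}, and the potential and the final Markov step from \citet{martinez2026}. What we add is the estimate that lets them work together for positive draws. We split $\cosh=1+(\cosh-1)$, much as \citet{huang2020} split $\cosh^2=1+\sinh^2$ in their work on Poincar\'e inequalities. Against the first part, the conditional variance averages to the trace of the true variance, which produces the intrinsic dimension. Against the second part, $X^2\preceq\|X\|X$ bounds it by the potential and its derivative.

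\paragraph{Contributions.}
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item \textbf{Concentration from first principles.} A one-page argument gives a two-sided, intrinsic-dimension tail bound for averages of bounded positive semidefinite matrices (Lemma~\ref{lem:main}). It uses neither Lieb's theorem nor the Golden--Thompson inequality.
\item \textbf{The class-level theorem at full strength.} Theorem~\ref{thm:main} follows by three substitutions, with no separate variance calculation for any of them. The guarantees for sketched modulation follow as well (Corollary~\ref{cor:sketch}).
\end{enumerate}

Section~\ref{sec:prelim} sets up notation and one trace inequality, Section~\ref{sec:construct} recalls the estimators, and Section~\ref{sec:guarantees} states the guarantees. Sections~\ref{sec:discussion} and~\ref{sec:conclusion} compare the proofs and conclude. Appendix~\ref{app:proofs} proves the lemma and the theorem.

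\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}
Matrices are real, $\|\cdot\|$ is the Euclidean or operator norm, $\preceq$ is the positive semidefinite (PSD) order, and $\circ$ is the entrywise product. Scalar functions act on symmetric matrices through their eigenvalues. For $B\succeq0$ put $\idim(B)=\tr B/\|B\|\ge1$, with $\idim(0)=1$. Given $x_1,\dots,x_N\in\R^d$, let
\[
P=m_f\,[u(x_i)^\top u(x_j)]\succeq0,\qquad R=[f(\|x_i-x_j\|^2)/m_f],\qquad K=R\circ P.
\]
We assume $K\ne0$. Otherwise $P$, which has the same diagonal, is zero and there is nothing to approximate. For a ridge $\lambda>0$ let
\[
A=K+\lambda I,\qquad \deff=\tr(KA^{-1}),\qquad \kappa_\lambda=\frac{\|K\|}{\|K\|+\lambda},\qquad \tilde d_\lambda=\frac{\deff}{\kappa_\lambda}.
\]
The last three numbers are the trace, norm and intrinsic dimension of $A^{-1/2}KA^{-1/2}$. The \emph{whitened error} of an estimate $G$ of $K$ is $\rho(G)=\|A^{-1/2}(G-K)A^{-1/2}\|$.

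\subsection{The trapezoid rule under a trace}
The following is a case of the mean value trace inequality \citep[Lemma~3.4]{mackey2014}. We include its proof.

\begin{lemma}[Trapezoid rule]\label{lem:trap}
For symmetric $B,C$ and $s\ge0$,
\[
\tr\bigl[(B-C)(\sinh sB-\sinh sC)\bigr]\le\frac s2\tr\bigl[(B-C)^2(\cosh sB+\cosh sC)\bigr].
\]
\end{lemma}
\begin{proof}
For scalars this holds because the mean of the convex function $\cosh(sx)$ over an interval is at most the mean of its endpoint values. In general, take orthonormal eigenbases $Be_i=b_ie_i$ and $Ce'_j=c_je'_j$. Then $e_i^\top(h(B)-h(C))e'_j=(h(b_i)-h(c_j))\,e_i^\top e'_j$ for every function $h$. Expanding the traces in these bases, each side is the sum of its scalar versions at $(b_i,c_j)$ with the weights $(e_i^\top e'_j)^2\ge0$.
\end{proof}

\section{Constructing the Estimators}
\label{sec:construct}

The estimators are those of \citet{bouhsine2026}. We recall them in three steps and verify each property that we use.

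\subsection{Step 1: Sampling the radial factor}
Let $\pi$ be the law of $\theta=(t,\omega,\beta)$, where $t\sim\nu/m_f$, $\omega\mid t\sim\mathcal N(0,2tI_d)$, and $\beta$ is independent and uniform on $[0,2\pi]$. Put $\psi_\theta(x)=\sqrt2\cos(\omega^\top x+\beta)$. Averaging
\begin{equation}\label{eq:cos}
\psi_\theta(x)\psi_\theta(w)=\cos(\omega^\top(x-w))+\cos(\omega^\top(x+w)+2\beta)
\end{equation}
over $\beta$, $\omega$ and $t$ in turn gives $f(\|x-w\|^2)/m_f$. So $\Psi_\theta=\diag(\psi_\theta(x_1),\dots,\psi_\theta(x_N))$ satisfies
\begin{equation}\label{eq:congruence}
\Psi_\theta^2\preceq2I,\qquad \E[\Psi_\theta B\Psi_\theta]=R\circ B\quad\text{for every }B.
\end{equation}

\subsection{Step 2: Attaching the modulation}
For i.i.d.\ $\theta_1,\dots,\theta_D\sim\pi$, the feature map $z(x)=\sqrt{m_f/D}\,(\psi_{\theta_j}(x)u(x))_{j=1}^D$ has Gram matrix $K_D=\frac1D\sum_jK^{(\theta_j)}$, where $K^{(\theta)}=\Psi_\theta P\Psi_\theta$. By~\eqref{eq:congruence},
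\begin{equation}\label{eq:draw}
0\preceq K^{(\theta)}\preceq2\|P\|I,\qquad \E K^{(\theta)}=K.
\end{equation}
The entrywise guarantees \citep[Thm.~3.6]{bouhsine2026} are already elementary. We record them, with the original argument, for completeness only.

\begin{proposition}[Entrywise error]\label{prop:entry}
The estimate $z(x)^\top z(w)$ is unbiased for $k(x,w)$. If $\|u\|\le U$ at the points considered, its variance is at most $3m_f^2U^4/(2D)$, and $\max_{i,j}|(K_D-K)_{ij}|\le m_fU^2\sqrt{8\log(2N^2/\delta)/D}$ with probability at least $1-\delta$.
\end{proposition}
\begin{proof}
The estimate is $m_fu(x)^\top u(w)$ times an average of $D$ independent copies of~\eqref{eq:cos}. Each copy has the mean found above, has second moment $\E\cos^2(\omega^\top(x-w))+\frac12\le\frac32$, and lies in $[-2,2]$. By the scalar Hoeffding inequality an entry errs by more than $\tau$ with probability at most $2\exp(-D\tau^2/(8m_f^2U^4))$. Sum over the $N^2$ entries.
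\end{proof}

\subsection{Step 3: Tilting by leverage}
\label{sec:tilt}
The leverage of a draw is
\[
\bar d_\lambda(\theta)=\tr\bigl(A^{-1/2}K^{(\theta)}A^{-1/2}\bigr)=\sum_{i,j}\psi_\theta(x_i)\,(A^{-1}\circ P)_{ij}\,\psi_\theta(x_j).
\]
By~\eqref{eq:draw} it is nonnegative, has mean $\deff$, and vanishes only when $K^{(\theta)}=0$. Hence $d\pi^*=(\bar d_\lambda/\deff)\,d\pi$ is a probability law, and
\[
K_D^*=\frac1D\sum_{j=1}^D\frac{\deff}{\bar d_\lambda(\theta_j)}K^{(\theta_j)},\qquad \theta_j\overset{\mathrm{iid}}{\sim}\pi^*,
\]
has mean $\int_{\{\bar d_\lambda>0\}}K^{(\theta)}d\pi=K$.

\section{Approximation Guarantees}
\label{sec:guarantees}

\subsection{Operator-norm and ridge error}

\begin{theorem}[Matrix guarantees for the Bernstein--Schur class]\label{thm:main}
Let $k$ be any kernel of the form~\eqref{eq:kernel}, and let $D\ge1$, $\lambda>0$, $\delta\in(0,1)$, $\rho_0\in(0,1]$. Put $\dint=\idim\bigl(\E[(K_D-K)^2]\bigr)$, $\ell_0=\log(2\dint/\delta)$ and $\ell_\lambda=\log(2\tilde d_\lambda/\delta)$.
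\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2em]
\item \textbf{Operator norm.} With probability at least $1-\delta$,
\[
\|K_D-K\|\le2\sqrt{\frac{\|P\|\|K\|\,\ell_0}{D}}+\frac{\|P\|\,\ell_0}{D}.
\]
The same expression with $\log(2e\,\dint)$ in place of $\ell_0$ bounds $\E\|K_D-K\|$.
\item \textbf{Plain sampling.} With probability at least $1-\delta$,
\[
\rho(K_D)\le2\sqrt{\frac{\kappa_\lambda\|P\|\,\ell_\lambda}{\lambda D}}+\frac{\|P\|\,\ell_\lambda}{\lambda D}.
\]
The right side is at most $\rho_0$ when $D\ge6\rho_0^{-2}(\|P\|/\lambda)\,\ell_\lambda$.
\item \textbf{Leverage sampling.} With probability at least $1-\delta$,
\[
\rho(K_D^*)\le\sqrt{\frac{2\kappa_\lambda\deff\,\ell_\lambda}{D}}+\frac{\deff\,\ell_\lambda}{2D}.
\]
The right side is at most $\rho_0$ when $D\ge3\rho_0^{-2}\deff\,\ell_\lambda$.
\item \textbf{Ridge regression.} Suppose $G\succeq0$ has $\rho(G)\le\rho_0<1$. Then $(1-\rho_0)A\preceq G+\lambda I\preceq(1+\rho_0)A$. For $y\in\R^N$, the coefficients $\hat\alpha=A^{-1}y$ and $\tilde\alpha=(G+\lambda I)^{-1}y$ and the optimal KRR objective value $J(G)=\lambda y^\top(G+\lambda I)^{-1}y$ satisfy
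\[
\|A^{1/2}(\tilde\alpha-\hat\alpha)\|\le\frac{\rho_0}{1-\rho_0}\|A^{1/2}\hat\alpha\|,\qquad
\frac{J(K)}{1+\rho_0}\le J(G)\le\frac{J(K)}{1-\rho_0}.
\]
\end{enumerate}
\end{theorem}
\noindent This implies every assertion of Theorem~4.13 of \citet{bouhsine2026}, where our $P$ is written $P_u$. The hypotheses and the dimensions $\dint$ and $\tilde d_\lambda$ are the same. Part~(d) gives Corollary~4.9 there, and Table~\ref{tab:constants} compares the other parts.

\begin{table}[h]
\centering\small
\caption{The constants that differ. Statement numbers refer to \citet{bouhsine2026}. In the three tail bounds the square-root terms agree apart from the logarithm.}
\label{tab:constants}
\medskip
\begin{tabular}{llll}
\toprule
Statement & Quantity & Original & Theorem~\ref{thm:main}\\
\midrule
All tails and counts & factor inside the logarithm & $8$ & $2$\\
Thm.~4.2 (mean) & two coefficients; factor in the logarithm & $3\sqrt2,\ 6;\ 8$ & $2,\ 1;\ 2e$\\
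Cor.~4.3 (tail) & coefficient of the $1/D$ term & $2\|P\|$ & $\|P\|$\\
Thm.~4.8 (plain) & coefficient of the $1/D$ term & $\frac23(1+2\|P\|/\lambda)$ & $\|P\|/\lambda$\\
 & factor in the draw count & $16(1+\|P\|/\lambda)$ & $6\|P\|/\lambda$\\
Thm.~4.10 (leverage) & coefficient of the $1/D$ term & $\frac23(1+\deff)$ & $\frac12\deff$\\
 & factor in the draw count & $8(1+\deff)$ & $3\deff$\\
\bottomrule
\end{tabular}
\end{table}

Parts (a)--(c) each concern an average of bounded PSD matrices, and one inequality serves for all three.

\begin{lemma}[Averages of bounded positive matrices]\label{lem:main}
Let $X_1,\dots,X_D$ be i.i.d.\ symmetric matrices with $0\preceq X_j\preceq LI$ and mean $M\ne0$. Put
\[
S=\frac1D\sum_{j=1}^DX_j-M,\qquad v=\frac{L\|M\|}{D},\qquad c=\frac{L}{2D},\qquad \tau(\ell)=\sqrt{2v\ell}+c\ell,
\]
and let $r$ be either $\idim(\E S^2)$ or $\idim(M)$. Then
\[
\Prob\{\|S\|\ge\tau(\ell)\}\le2re^{-\ell}\quad\text{for all }\ell>0,\qquad \E\|S\|\le\tau(\log(2er)).
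\]
\end{lemma}
\noindent The proof (Appendix~\ref{app:proofs}) shows that $F(s)=r+\E\tr(\cosh sS-I)$ obeys $F'\le s(vF+cF')$. This is the differential inequality behind a scalar Bernstein bound, and the dimension enters only as the initial value $F(0)=r$. Since $\cosh$ is even, both ends of the spectrum are handled together.

\subsection{Sketched modulation}
Let $\widehat P\succeq0$ be a sketch of $P$, independent of the radial draws. The sketched estimator is $\widehat K_D=\frac1D\sum_j\Psi_{\theta_j}\widehat P\Psi_{\theta_j}$ with $\theta_j\sim\pi$, and its mean given the sketch is $\widehat K=R\circ\widehat P$. Let $\hat\ell_0,\hat\ell_\lambda$ be the logarithms of Theorem~\ref{thm:main} for the pair $(\widehat P,\widehat K)$. Conditioning on the sketch, as \citet{bouhsine2026} does, recovers his Theorem~4.4 and Corollary~4.12.

\begin{corollary}[Sketched estimator]\label{cor:sketch}
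Given the sketch, each conclusion below holds with probability at least $1-\delta$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2em]
\item If $\|\widehat P-P\|\le\eta\|P\|$, then
\[
\|\widehat K_D-K\|\le2\sqrt{\frac{(1+\eta)\|P\|\|\widehat K\|\,\hat\ell_0}{D}}+\frac{(1+\eta)\|P\|\,\hat\ell_0}{D}+\eta\|P\|.
\]
\item If $\pm(\widehat P-P)\preceq\eta(P+\lambda I)$ with $\eta\le\rho_0/4$, and $D\ge24\rho_0^{-2}\bigl(\eta+(1+\eta)\|P\|/\lambda\bigr)\hat\ell_\lambda$, then $\rho(\widehat K_D)\le\rho_0$.
\end{enumerate}
\end{corollary}
\begin{proof}
The map $B\mapsto R\circ B$ fixes $I$ and, by~\eqref{eq:congruence}, preserves $\preceq$. In case~(i) this gives $\|\widehat K-K\|\le\eta\|P\|$; add the bound of Theorem~\ref{thm:main}(a) for $\widehat P$. In case~(ii) it gives $\pm(\widehat K-K)\preceq\eta A$. Since $\|\widehat P\|\le(1+\eta)\|P\|+\eta\lambda$, Theorem~\ref{thm:main}(b) for $\widehat P$ with target $\rho_0/2$ gives $\pm(\widehat K_D-\widehat K)\preceq\frac{\rho_0}2(\widehat K+\lambda I)\preceq\frac{\rho_0}2(1+\eta)A$. Finally $\eta+\frac{\rho_0}2(1+\eta)\le\rho_0$. (If $\widehat P=0$ then $\widehat K_D=\widehat K$ and the theorem is not needed.)
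\end{proof}

\section{Discussion}
\label{sec:discussion}

The original proof is short once its concentration inequality is granted. Behind that inequality stand Lieb's theorem, to which \citet{tropp2015} devotes a chapter, the operator monotonicity of the logarithm, the subadditivity of matrix cumulant generating functions, and a generalized Laplace transform bound. The proof here replaces that chain with Lemma~\ref{lem:trap} and the expansion of one square. It also dispenses with the Schur product theorem and the Schur-multiplier lemma, whose roles are played by~\eqref{eq:congruence}, and with the three variance majorants, the union over two tails, and the check that the deviation lies in an admissible range.

The saving is possible because the theorem never needs the general Bernstein inequality. That inequality allows indefinite summands and has $\|\E S^2\|$ under the square root. All three applications have positive summands and immediately replace this norm by $L\|M\|/D$, which is the quantity that resampling produces. The true variance survives only in $\dint$, and the splitting of $\cosh$ retains it there.

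We do not claim that Lemma~\ref{lem:main} is numerically the best available. The Bennett inequality that \citet{martinez2026} derive from Lieb's theorem also has prefactor $2$, and it gives $L/(3D)$ in place of our $c=L/(2D)$. The contribution is the proof, and the gains in Table~\ref{tab:constants} are incidental.

\section{Conclusion}
\label{sec:conclusion}

The matrix guarantees for Bernstein--Schur random features depend on three properties of a draw: it is positive semidefinite, bounded and unbiased. Resampling one draw turns these properties into a scalar differential inequality. Solving it once gives the operator-norm, ridge and leverage bounds for the entire class, with their intrinsic dimensions intact.

\appendix

\section{Proofs of the Approximation Guarantees}
\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Since $X_j^2\preceq LX_j$, the variance $V=\E S^2=(\E X_1^2-M^2)/D$ satisfies $V\preceq LM/D$. Thus $\|V\|\le v$ and $\tr V\le v\idim(M)$, so either choice of $r$ has $r\ge1$ and $\tr V\le rv$. For $s\ge0$ set
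\[
W=\cosh sS-I\succeq0,\qquad F(s)=r+\E\tr W.
\]
As $S$ is bounded, we may differentiate under the expectation to get $F'(s)=\E\tr[S\sinh sS]$.

\emph{(a) Resampling one draw.} Let $X'$ be a further independent copy of $X_1$, and put
\[
S'=S-\frac{X_1-X'}{D},\qquad \Delta=\frac1{2D}\,\E[(X_1-X')^2\mid S],\qquad\text{so that }\E\Delta=V.
\]
By symmetry among the draws, $\E[X_1\mid S]=M+S$, and hence $\E[X_1-X'\mid S]=S$. Swapping $X_1$ with $X'$ preserves the joint law and swaps $S$ with $S'$. Using this swap before and after Lemma~\ref{lem:trap},
\begin{align}
F'(s)&=\E\tr[(X_1-X')\sinh sS]=\frac D2\,\E\tr[(S-S')(\sinh sS-\sinh sS')]\notag\\
&\le\frac{sD}{2}\,\E\tr[(S-S')^2\cosh sS]=s\,\E\tr[\Delta(I+W)]=s\bigl(\tr V+\E\tr[\Delta W]\bigr).\label{eq:resample}
\end{align}

\emph{(b) Positivity.} Expand the square in $\Delta$. Using $X^2\preceq LX$ for both $X_1$ and $X'$, and the independence of $X'$,
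\[
2D\Delta\preceq L(M+S)+LM-(M+S)M-M(M+S)\preceq2L\|M\|I+LS-SM-MS.
\]
The matrix $W$ is PSD and commutes with $S$, so
\[
2D\tr[\Delta W]\le2L\|M\|\tr W+\tr[(LI-2M)SW].
\]
Evaluate the last trace in an orthonormal eigenbasis of $S$. The diagonal entries of $LI-2M$ lie in $[-L,L]$ because $0\preceq M\preceq LI$, and every eigenvalue $\sigma$ of $S$ satisfies $|\sigma|(\cosh s\sigma-1)\le\sigma\sinh s\sigma$. That trace is therefore at most $L\tr[S\sinh sS]$, whence $\E\tr[\Delta W]\le v\,\E\tr W+cF'(s)$. Substituting this and $\tr V\le rv$ into~\eqref{eq:resample} gives
\begin{equation}\label{eq:ode}
F'(s)\le s\bigl(vF(s)+cF'(s)\bigr),\qquad F(0)=r.
\end{equation}

\emph{(c) Integration.} For $0\le s<1/c$, inequality~\eqref{eq:ode} reads $(\log F)'(s)\le vs/(1-cs)$, so $F(s)\le r\exp\bigl(vs^2/(2(1-cs))\bigr)$. Since $r\ge1$, we have $r+\tr W\ge\cosh(s\|S\|)\ge\frac12e^{s\|S\|}$. By Markov's inequality,
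\[
\Prob\{\|S\|\ge\tau(\ell)\}\le2r\exp\Bigl(-s\Bigl[\tau(\ell)-\frac{v}{2(1/s-c)}\Bigr]\Bigr).
\]
Choose $1/s=c+\sqrt{v/(2\ell)}$. The bracket is then $c\ell+\sqrt{v\ell/2}=\ell/s$, which proves the tail bound. For the mean, $\tau$ is an increasing concave bijection of $[0,\infty)$, and $\xi=\tau^{-1}(\|S\|)$ has $\E\xi\le\int_0^\infty\min(1,2re^{-\ell})\,d\ell=\log(2er)$. Jensen's inequality gives $\E\|S\|=\E\tau(\xi)\le\tau(\log(2er))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:main} with $\ell=\log(2r/\delta)$ and the following data.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{cccccc}
\text{part}&X_j&\text{law of }\theta_j&L&\|M\|&r\\\hline
\text{(a)}&K^{(\theta_j)}&\pi&2\|P\|&\|K\|&\idim(\E S^2)=\dint\\
\text{(b)}&A^{-1/2}K^{(\theta_j)}A^{-1/2}&\pi&2\|P\|/\lambda&\kappa_\lambda&\idim(M)=\tilde d_\lambda\\
\text{(c)}&\frac{\deff}{\bar d_\lambda(\theta_j)}A^{-1/2}K^{(\theta_j)}A^{-1/2}&\pi^*&\deff&\kappa_\lambda&\idim(M)=\tilde d_\lambda
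\end{array}
\]
The mean $M$ is $K$ in the first row and $A^{-1/2}KA^{-1/2}$ in the others, by~\eqref{eq:draw} and Section~\ref{sec:tilt}. In the first two rows $0\preceq X_j\preceq LI$ follows from~\eqref{eq:draw} and $A\succeq\lambda I$. In the third it holds because $X_j$ is PSD with trace $\deff$. This proves the tail bounds and the bound on the mean. Both draw counts say that $D\ge3L\ell/\rho_0^2$, and since $\kappa_\lambda\le1$ and $\rho_0\le1$ they give $\tau(\ell)\le(\sqrt{2/3}+1/6)\rho_0<\rho_0$.

For (d), the matrix $H=A^{-1/2}(G+\lambda I)A^{-1/2}$ has spectrum in $[1-\rho_0,1+\rho_0]$, which is the two-sided bound on $G+\lambda I$. With $g=A^{-1/2}y$ we have $A^{1/2}\hat\alpha=g$, $A^{1/2}\tilde\alpha=H^{-1}g$, $J(K)=\lambda g^\top g$ and $J(G)=\lambda g^\top H^{-1}g$. The remaining claims follow because the eigenvalues of $H^{-1}$ lie in $[(1+\rho_0)^{-1},(1-\rho_0)^{-1}]$, and hence within $\rho_0/(1-\rho_0)$ of $1$.
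\end{proof}

\noindent Parts (a) and (b) used only independence and~\eqref{eq:draw}. They therefore also cover the two-level estimator of \citet[Def.~3.3]{bouhsine2026}, in which each independent block averages several matrices $K^{(\theta)}$ that share a scale $t$, since such an average again satisfies~\eqref{eq:draw}.

\end{document}
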